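# Gene tree discordance that no phylogenetic network can explain

Claude

*Autonomous unpublished manuscript*

## Abstract

The fit of a phylogenetic network to multi-locus data can only improve as hybridizations are added. We ask whether enough hybridizations can fit any collection of gene trees, and show that they cannot. Under the network coalescent with independent inheritance, no nontrivial polynomial equation holds among the quartet concordance factors of all networks. Yet all networks obey an explicit quadratic inequality on five taxa, with an optimal constant. An even mixture of two trees can violate it, and can keep the pseudo-deviance of every $n$-taxon network above a constant times $n^4$ per gene. For full gene trees, we bound the variance and the entropy of any statistic by the effects of regrafting one clade at a time. We deduce that the maximum log-likelihood of two gene trees, over all networks, is within constant factors of minus their hybridization number. None of these bounds depends on the level of the network or on its number of hybridizations.

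---

Disagreement among gene trees is commonly attributed to incomplete lineage sorting and to reticulation. The coalescent model on a network accounts for both [1]. Solís-Lemus and Ané [2] made this model practical for larger data sets, by scoring level-1 networks with a pseudolikelihood built from quartet concordance factors (CFs). To select the number of hybridizations, they plot the best pseudo-deviance against that number and look for the point where the curve flattens.

Where would this curve end if every network were allowed? One might expect it to reach zero. Any set of trees is displayed by some network, and the number of parameters is unlimited. In that case, lineage sorting with gene flow could never be rejected from CFs: a poor fit could always be blamed on a network that was too simple.

Earlier constraints on CFs do not settle the question, because they come from assumptions on the network. Invariants and inequalities are known for level-1 networks [2, 3, 4], and invariants were recently computed for their 5-taxon gene trees [5]. Beyond level 1, constraints come from cut edges [6], from planarity [7], or from a galled tree-child structure [8] (see [9] for a review). These results serve to tell networks apart. We know of no earlier constraint that holds on every network and fails for some distribution on trees. The closest analogue that we know is in percolation, where Gladkov and Zimin [10] used inequalities valid on all graphs to show that independent edges cannot imitate site percolation.

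Here we find such constraints, first for CFs and then for full gene trees. They have a common cause: each random choice in the coalescent moves a single lineage, and leaves the genealogy of the other lineages unchanged. We combine this fact with three classical ideas. These are martingales with restricted directions [11], the Efron–Stein inequality [12], and the entropy method for self-bounding functions [13]. All proofs are in S1 Text below.

## Models

### Networks and their gene trees

**Network distributions.** We consider rooted networks on a set $X$ of $n$ taxa, of any level, with any number of hybrid nodes and with branch lengths in $[0,\infty]$ coalescent units. One lineage starts at each leaf. Edges of length 0 allow for polytomies, for hybrid nodes with many parents, and for several individuals per species. Going back in time, each pair of lineages in the same edge coalesces at rate 1. At a hybrid node, the lineages choose their parent edges independently, according to the inheritance probabilities. An infinite edge lies above the root. This is the model of [1, 2].

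We write $G$ for the rooted gene tree topology, $\mu$ for its distribution, and $G|_Y$ for its restriction to $Y\subseteq X$. A *network distribution* is any such $\mu$, or any limit of them. Including limits means that our negative results also rule out approximation by larger and larger networks.

**Pseudo-deviance.** The concordance factor $\mathrm{CF}_q$ is the probability that $G$ displays the unrooted quartet $q$. The three CFs on each 4-taxon set sum to 1, so CF tables lie in an affine space of dimension $2\binom n4$. If $X_q$ of $g$ gene trees display $q$, the pseudolikelihood of [2] is $\prod_q \mathrm{CF}_q^{X_q}$. Its logarithm falls short of a perfect fit by the *pseudo-deviance*

$$
D=\sum_q X_q\log\frac{X_q}{g\,\mathrm{CF}_q}.
$$

### Distances between gene trees

**Regrafting.** A rooted binary tree $T$ has $2n-2$ clades other than $X$, counting single taxa. We write $C\in T$ for these. Let $[T]_C$ be the set of trees that have $C$ as a clade and agree with $T$ on $C$ and on $X\setminus C$. These trees are obtained by pruning $C$ and regrafting it anywhere, possibly above the root. This is a rooted subtree prune and regraft (SPR) move. The *SPR distance* between two trees is the least number of moves joining them.

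**Hybridization number.** The *hybridization number* $h(T,T')$ is the least number of hybrid nodes in a binary network that displays both $T$ and $T'$ [14]. If $A$ is a clade of both trees and $T|_A=T'|_A$, then

$$
h(T,T')\le 1+h\big(T|_{X\setminus A},\,T'|_{X\setminus A}\big). \tag{1}
$$

Indeed, in a network that displays the two restrictions, $A$ can be attached at the two required places through one new hybrid node. We set $h=0$ on an empty taxon set.

## Results

### Concordance factors

**No invariant holds on all networks.** On 4 taxa, one hybridization fits anything. The network with a cycle of 4 nodes has CFs $\frac13(1+2y-x,\ 1+2x-y,\ 1-x-y)$, where $x,y\ge0$ and $x+y\le1$ are arbitrary [2]. Up to relabelling, this gives every triple of CFs. On more taxa, [2] studies a network through its invariants, the polynomial equations satisfied by its CFs. No nontrivial invariant is shared by all networks.

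**Result 1.** *For each $n\ge4$, there is a network topology with $O(n^4)$ hybrid nodes whose CF tables contain a nonempty open subset of the $2\binom n4$-dimensional space of tables.*

Any obstruction must therefore be an inequality.

**An inequality on five taxa.** An unrooted binary tree on 5 taxa has two cherries and one *central* taxon. We write $ab|e|cd$ for the tree with cherries $ab$ and $cd$ and with central taxon $e$.

**Result 2.** *For every network distribution and any five taxa $a,b,c,d,e$,*

$$
\mathrm{CF}_{ab|cd}\,\mathrm{CF}_{ac|bd}+\mathrm{CF}_{ad|bc}\;\le\;\mathrm{CF}_{ad|be}+\mathrm{CF}_{ad|ce}+\mathrm{CF}_{bc|ae}+\mathrm{CF}_{bc|de}. \tag{2}
$$

*More precisely, the product in (2) is at most the probability that $e$ is not central in the gene tree on these five taxa. In both statements, the product cannot be multiplied by any constant greater than 1.*

Without the product, (2) holds for every distribution on trees. The product is the constraint added by the model: if genes disagree about $a,b,c,d$, then some of them must place $e$ in a cherry.

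For example, let half of the genes have the tree $ab|e|cd$ and half have $ac|e|bd$. Then (2) reads $1/4\le0$. The violation persists with lineage sorting. If these two trees are species trees with internal branches of length $t$, each generating half of the genes, then the left side is at least $1/4$ and the right side is $\frac43e^{-t}$. So no network fits this mixture when $t\ge1.7$.

**A floor for the pseudo-deviance.** Say that two trees *cross* on a 5-taxon set if their unrooted restrictions are different and have the same central taxon.

**Result 3.** *Suppose that half of $g$ genes have the tree $T$ and half have $T'$, and that these trees cross on $\ell$ sets of five taxa. Then every network has*

$$
D\ge\frac{g\,\ell}{4(n-4)}.
$$

*If the leaves of $T'$ are labelled uniformly at random, the mean of this lower bound is $\frac{g}{150}\binom n4$.*

### Full gene trees

**The regrafting inequality.** For $F>0$, let $\mathrm{Ent}\,F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. We write $\mathrm{Var}_{T,C}$ and $\mathrm{Ent}_{T,C}$ for the variance and the entropy under $\mu$ conditioned on $[T]_C$.

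**Result 4.** *For every network distribution and every function $F$ of the gene tree,*

$$
\mathrm{Var}\,F\le\mathbb E\sum_{C\in G}\mathrm{Var}_{G,C}\,F
\qquad\text{and, if }F>0,\qquad
\mathrm{Ent}\,F\le\mathbb E\sum_{C\in G}\mathrm{Ent}_{G,C}\,F. \tag{3}
$$

The classical Efron–Stein bound would have one term for each independent random choice in the model, and a network may involve any number of these. In (3) there is one term per clade of the gene tree.

**Result 5.** *(a) For $0<\theta<1$, the distribution that gives weights $\theta$ and $1-\theta$ to two distinct trees is a network distribution if and only if they are one SPR move apart.*

*(b) If $F$ changes by at most 1 under an SPR move, then under every network distribution*

$$
\mathrm{Var}\,F\le\frac{n-1}{2}\qquad\text{and}\qquad \mathbb P(F\ge\mathbb EF+r)\le e^{-r^2/(n-1)}\quad(r\ge0).
$$

*(c) If two sets of trees $\mathcal A$ and $\mathcal B$ are at SPR distance $d$, then every network distribution has $\mu(\mathcal A)\,\mu(\mathcal B)\le e^{-d^2/(2n-2)}$.*

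Thus two groups of gene trees, each covering a fixed fraction of the genome, must come within $O(\sqrt n)$ moves of each other. Part (b) applies to the parsimony score of any two-state labelling of the taxa, which Slatkin and Maddison [15] use to measure gene flow.

**Likelihood and hybridization number.** For individual topologies, we can remove the dependence on $n$ and replace the SPR distance by the hybridization number, which is at least as large [14].

**Result 6.** *For every network distribution and every rooted binary tree $T$ with $\mu(T)>0$,*

$$
\mathbb E\,h(G,T)\le15\log\frac1{\mu(T)}\qquad\text{and}\qquad \mathbb E\,e^{\frac2{45}h(G,T)}\le\frac1{\mu(T)}. \tag{4}
$$

*For any two rooted binary trees on any number of taxa, with $h=h(T,T')$,*

$$
4^{-h}\;\le\;\sup_{\text{networks}}\mu(T)\,\mu(T')\;\le\;e^{-2h/45}. \tag{5}
$$

The middle term of (5) is the maximum likelihood for a sample of two gene trees, with no limit or penalty on the network. A most parsimonious network therefore attains the best log-likelihood up to a constant factor. This recalls the link between parsimony and likelihood that Tuffley and Steel [16] found for characters on trees.

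## Discussion

**What a violation means.** Goodness-of-fit tests such as [17] assess one candidate network. Inequality (2) concerns all networks at once, and is evaluated directly on the CF table. Our proofs also cover Wright–Fisher populations with any fixed pattern of migration, and their limits (section A). A violation beyond sampling error thus points to a different cause, such as gene tree error, paralogy, correlated inheritance, or classes of loci with different inheritance probabilities. We have not calibrated a finite-sample test or analyzed data.

**Independent and common inheritance.** Under common inheritance, all lineages at a hybrid node follow the same parent edge [18]. One might hope to imitate this by independent inheritance on a larger network. In general this is impossible: common inheritance at a single hybrid node can violate Result 5(b) (section D). We do not know whether it can violate (2).

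**Sharpness.** Five taxa is the minimum for an obstruction from CFs, and the constant in (2) is optimal. We do not claim that (2) and its relabellings describe all the constraints on 5 taxa. The constants in Result 6 are unlikely to be optimal. The lower bound in (5) is not always exact either, as extra hybridizations can raise the likelihood above $4^{-h}$ (section E).

# S1 Text: Supplementary Material

## A. Moving one lineage at a time

### A.1 Copying models

A *copying model* has gene copies $1,\dots,m$ and independent random parents $\xi_v\in\{v+1,\dots,m\}$ for $v<m$, with arbitrary distributions. The taxa start at distinct copies. At step $v=1,\dots,m-1$, all taxa located at $v$ move to $\xi_v$. Taxa that share a location form a *block*. Each step merges at most two blocks, and all taxa end at $m$. The blocks that occur are therefore the clades of a rooted binary tree $G$.

Let $\tau(x,y)$ be the step at which $x$ and $y$ first share a location, with $\tau(x,x)=0$. We call $\tau$ the *dated tree*, and write $\tau|_Y$ for its restriction to pairs in $Y$.

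Every network distribution is a limit of distributions from copying models. To see this, take a network with finite branch lengths and a large integer $N$. Replace each edge of length $t$ by $\lceil Nt\rceil+1$ generations of $N$ copies. Replace the root edge by $N^2$ generations followed by a single copy. Each copy picks its parent uniformly in the next generation. At the top of an edge, it first picks the next edge, using the inheritance probabilities, and then a uniform copy in the first generation of that edge. Number the copies so that all possible parents of a copy come after it.

As $N\to\infty$, the process in each edge converges to Kingman's coalescent [19]. The probability of a multiple merger, or of a merger at the passage between two edges, tends to 0. The gene tree distribution thus converges to that of the network. Infinite lengths are obtained by a further limit. It is therefore enough to prove, for copying models, any inequality that is preserved under limits of $\mu$.

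Let $C_v$ be the set of taxa at $v$ just before step $v$. It is determined by $\xi_1,\dots,\xi_{v-1}$. We will use the following property.

**P.** *Given $\xi_1,\dots,\xi_{v-1}$, neither $\tau|_{C_v}$ nor $\tau|_{X\setminus C_v}$ depends on $\xi_v$.*

Indeed, the taxa in $C_v$ have already merged. All other taxa are at copies greater than $v$, so their paths never use $\xi_v$.

### A.2 The regrafting inequality for dated trees

Let $\Phi(u)=u^2$ on $\mathbb R$, or $\Phi(u)=u\log u$ on $(0,\infty)$. Correspondingly, let

$$
\Psi(u,w)=(u-w)^2\qquad\text{or}\qquad\Psi(u,w)=u\log(u/w)-u+w.
$$

In both cases $\Psi$ is nonnegative and jointly convex, and $\Psi(u,w)-\Phi(u)$ is affine in $u$.

**Lemma 1.** *In a copying model, let $F$ be a function of $\tau$. For each nonempty $C\subsetneq X$, let $F_C$ be a function of $(\tau|_C,\tau|_{X\setminus C})$. Assume that all these functions take values in the domain of $\Phi$. Then*

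$$
\mathbb E\Phi(F)-\Phi(\mathbb EF)\le\mathbb E\sum_{C\in G}\Psi(F,F_C). \tag{S1}
$$

*Proof.* Write $\mathbb E_v$ for the expectation given $\xi_1,\dots,\xi_v$. Put

$$
M_v=\mathbb E_vF,\qquad M^C_v=\mathbb E_vF_C,\qquad \Delta_v=\mathbb E_{v-1}\Phi(M_v)-\Phi(M_{v-1}).
$$

The left side of (S1) equals $\sum_v\mathbb E\Delta_v$. Moreover $\Delta_v=0$ when $C_v$ is empty or equal to $X$.

Let $I_v^C$ indicate that $C$ has been a block at some time up to the end of step $v$, the start included. Set $Z_v^C=I_v^C\,\Psi(M_v,M_v^C)$. Since $I_v^C$ is nondecreasing in $v$ and $\Psi\ge0$,

$$
\mathbb E_{v-1}Z_v^C-Z^C_{v-1}\ge I^C_{v-1}\Big[\mathbb E_{v-1}\Psi(M_v,M_v^C)-\Psi(M_{v-1},M^C_{v-1})\Big].
$$

The bracket is nonnegative by Jensen's inequality. If $C_v=C$, then $I^C_{v-1}=1$, and $M_v^C=M^C_{v-1}$ by **P** and the independence of the parents. In that case the bracket equals $\Delta_v$. Hence

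$$
\mathbb EZ_v^C-\mathbb EZ^C_{v-1}\ge\mathbb E\big[\mathbf 1\{C_v=C\}\,\Delta_v\big].
$$

Sum over $v$ and $C$. We have $Z_0^C\ge0$ and $Z^C_{m-1}=\mathbf 1\{C\in G\}\Psi(F,F_C)$, which gives (S1). ∎

## B. Absence of invariants: proof of Result 1

For each quartet $q=ab|cd$, take eight *replicas* of the species tree $((a,b),(c,d))$. Give them infinite branch lengths, and join each one to the root population by an infinite edge. The lineage of taxon $x$ enters its own tip in replica $j$ with probability $\varepsilon_{j,x}$, where $\varepsilon_{j,x}=0$ if that replica has no tip for $x$. With the remaining probability it goes directly to the root population. This requires $96\binom n4$ binary hybrid nodes.

The CF table is a polynomial function of $\varepsilon$. We first show that this polynomial map reaches every table if the $\varepsilon_{j,x}$ may be arbitrary real numbers.

For $Y\subseteq X$, put $P_q(Y)=\sum_j\prod_{x\in Y}\varepsilon_{j,x}$, summing over the replicas of $q$, and $P(Y)=\sum_qP_q(Y)$. Index the replicas of $q=ab|cd$ by the eight vectors $\sigma\in\{\pm1\}^4$ with product 1. Choose a real number $u_q$ and substitute

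$$
(\varepsilon_{j,a},\varepsilon_{j,b},\varepsilon_{j,c},\varepsilon_{j,d})=(\sigma_1u_q/8,\ \sigma_2,\ \sigma_3,\ \sigma_4).
$$

Then $P_q(Y)=u_q$ if $Y$ is the taxon set of $q$, and $P_q(Y)=0$ for every other nonempty $Y$.

Fix $s=\{a,b,c,d\}$, with quartets $q_1,q_2,q_3$, and let $U=u_{q_1}+u_{q_2}+u_{q_3}$. We list the ways in which its lineages can share replicas, and evaluate the probability of each as a polynomial.

- All four enter the same replica of $q_k$. This has value $u_{q_k}$ and produces $q_k$.
- A given triple $Y\subset s$ enters a replica of $q$ without the fourth taxon. This has value $P_q(Y)-P_q(s)$, which is zero unless $q$ is some $q_k$. In that case it has value $-u_{q_k}$ and produces $q_k$. There are four triples.
- No three share a replica, but some pair does. The event that $a,b$ share a replica without $c$ or $d$ has value $P(ab)-P(abc)-P(abd)+P(s)=U$. The event that $a,b$ share one replica and $c,d$ share another has value $P(ab)P(cd)-P(s)=-U$. So this case contributes $U+U-(-U)=3U$ to $ab|cd$, and likewise to the other two quartets.
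- No two share a replica. The three quartets are then equally likely.

Thus $\mathrm{CF}_{q_k}+3u_{q_k}$ does not depend on $k$. Since the CFs sum to 1, we get $\mathrm{CF}_{q_k}=\frac13+U-3u_{q_k}$. Any table $(c_q)$ is reached by taking $u_q=(\frac13-c_q)/3$ for all $q$.

By Sard's theorem, the Jacobian of this surjective map has rank $2\binom n4$ at some point. A minor of that size is then a nonzero polynomial. It is nonzero somewhere in the open set where the free $\varepsilon_{j,x}$ are positive and $\sum_j\varepsilon_{j,x}<1$ for each $x$. Near such a point the map is open, which proves Result 1. By continuity, the minor remains nonzero if the lengths $0$ and $\infty$ are replaced by sufficiently small and large positive numbers. ∎

## C. Five taxa

### C.1 Proof of Result 2

We may work with a copying model on the five taxa alone. Call $ab|cd$, $ac|bd$ and $ad|bc$ types 1, 2 and 3. Let $Q_e$ be the type of the gene quartet on $a,b,c,d$. For $i\in\{a,b,c,d\}$, let $Q_i$ be the type of the gene quartet that omits $i$, after renaming $e$ as $i$.

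Suppose that $Q_e=k$. If $e$ is central, then all five $Q_i$ equal $k$. Otherwise $Q_a,Q_b,Q_c,Q_d$ are $k,1,2,3$ in some order. For instance, $ab|c|de$ gives $Q_e=1$ and $(Q_a,Q_b,Q_c,Q_d)=(3,2,1,1)$, and the other cases follow by permuting $a,b,c,d$.

Let $c_k=\mathbb P(Q_e=k)$ and $r_k=\mathbb P(Q_e=k,\ e\text{ not central})$, and put $r=r_1+r_2+r_3$. The right side of (2) is $\sum_{i\ne e}\mathbb P(Q_i=3)$. By the description above,

$$
\sum_{i\ne e}\mathbb P(Q_i=3)-c_3=3(c_3-r_3)+r\ \ge\ r.
$$

It remains to prove that $c_1c_2\le r$.

**A quadratic form.** On $\mathbb R^5$, let $B(z)=\sum_iz_i^2-\frac14\left(\sum_iz_i\right)^2$. By the Cauchy–Schwarz inequality, $B(z)\ge0$ whenever some coordinate of $z$ is zero.

Choose scores $y_1,y_2,y_3$ with sum 0, and let $Z=(y_{Q_a},\dots,y_{Q_e})$. Every increment of the martingale $\mathbb E_vZ$ has a zero coordinate:

- If $C_v$ is empty, the increment is zero.
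- If $C_v=\{i\}$, coordinate $i$ does not change, by **P**.
- If $|C_v|\ge2$, a cherry has already formed, and the three quartets that contain it are already determined.

Martingale increments are orthogonal, so $\mathbb EB(Z)-B(\mathbb EZ)$ is the sum of the expected values of $B$ on the increments. Therefore

$$
B(\mathbb EZ)\le\mathbb EB(Z). \tag{S2}
$$

We now compute both sides. When $Q_e=k$, we have $B(Z)=-\frac54y_k^2$ if $e$ is central, and $B(Z)=y_k^2+\|y\|^2$ otherwise. Hence

$$
4\,\mathbb EB(Z)=-5\sum_kc_ky_k^2+\sum_kr_k\big(9y_k^2+4\|y\|^2\big).
$$

The last coordinate of $\mathbb EZ$ is $\bar y=\sum_kc_ky_k$. The other four have sum $S=4\bar y-3\sum_kr_ky_k$, and their squares sum to at least $S^2/4$. Hence

$$
4B(\mathbb EZ)\ge S^2+4\bar y^2-(S+\bar y)^2=-5\bar y^2+6\bar y\sum_kr_ky_k .
$$

With (S2), this gives

$$
5\,\mathrm{Var}(y_{Q_e})\le\sum_kr_k\big(9y_k^2+4\|y\|^2-6\bar y\,y_k\big). \tag{S3}
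$$

**Choice of scores.** By symmetry, assume that $c_1\ge c_2$.

If $c_1-c_2\le\frac12$, take $y=(1,-1,0)$, so that $\bar y=c_1-c_2$. The coefficients of the $r_k$ in (S3) are $17-6\bar y$, $17+6\bar y$ and $8$, all at most 20. The variance is $c_1+c_2-(c_1-c_2)^2\ge4c_1c_2$. So $c_1c_2\le r$.

If $c_1-c_2>\frac12$, take $y=(2,-1,-1)$, so that $\bar y=3c_1-1$. After division by 9, (S3) gives

$$
5c_1(1-c_1)\le r\,\max(8-4c_1,\ 3+2c_1).
$$

When $c_1\ge\frac34$, the maximum is at most 5, so $c_1c_2\le c_1(1-c_1)\le r$. When $\frac12<c_1<\frac34$, the maximum is $8-4c_1$, and

$$
c_2(8-4c_1)\le\big(c_1-\tfrac12\big)(8-4c_1)\le\tfrac54\le5(1-c_1).
$$

Multiplying by $c_1$ gives $c_1c_2\le r$ again.

**Optimality.** Take the species tree $ab|e|cd$, rooted at $e$, with infinite branch lengths. Add one hybridization that makes $c$ sister to $a$ with probability $\gamma$. The gene tree is $ab|e|cd$ with probability $1-\gamma$, and $ac|b|de$ otherwise. Both statements of Result 2 become $\gamma(1-\gamma)\le\gamma$, and the ratio of the two sides tends to 1 as $\gamma\to0$. ∎

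### C.2 Proof of Result 3

Label a 5-taxon set on which the trees cross so that they restrict to $ab|e|cd$ and $ac|e|bd$. On each of its five 4-taxon subsets, the observed frequencies of the three types are $(\frac12,\frac12,0)$. The subset that omits $i$ contributes

$$
-\tfrac g2\log\big(4\,\mathbb P(Q_i=1)\,\mathbb P(Q_i=2)\big)\ \ge\ -g\log\big(1-\mathbb P(Q_i=3)\big)\ \ge\ g\,\mathbb P(Q_i=3)
$$

to $D$. Use this bound for $i\ne e$, and the exact value for $i=e$. With $w=c_1c_2\le\frac14$, inequality (2) shows that the five subsets contribute at least $g\big(w-\frac12\log4w\big)$. This expression decreases on $(0,\frac14]$, so it is at least $g/4$.

Every 4-taxon set makes a nonnegative contribution to $D$ and lies in $n-4$ sets of five taxa. This gives the bound. Under random labelling, each 5-taxon restriction of $T'$ is uniform on 15 trees, of which 2 cross $T$. So the mean of $\ell$ is $\frac2{15}\binom n5=\frac{2(n-4)}{75}\binom n4$. ∎

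## D. Regrafting and concentration

### D.1 Proof of Result 4

Apply Lemma 1 to functions that ignore the dates. For fixed $F$ and $F_C$, both sides of (S1) are continuous in $\mu$, so (S1) holds for every network distribution $\mu$.

Among trees with the clade $C$, the pair $(T|_C,T|_{X\setminus C})$ identifies the class $[T]_C$. We may therefore take $F_C$ to be the mean of $F$ on that class under $\mu$, and 1 on classes of probability 0. The mean of $\Psi(F,F_C)$ on the class is then $\mathrm{Var}_{T,C}F$ or $\mathrm{Ent}_{T,C}F$, according to the choice of $\Phi$. This is (3). ∎

### D.2 Proof of Result 5

(a) If the two trees are not one move apart, no class contains both. The right side of (3) is then 0, while the indicator of one tree has positive variance. If they are one move apart, then by (1) a network with one hybrid node displays both. Give it infinite branch lengths and inheritance probabilities $\theta$ and $1-\theta$.

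(b) On each class, $F$ lies in an interval of length 1, so its variance is at most $\frac14$ under any distribution on that class. There are $2n-2$ clades, so (3) gives the variance bound.

For any bounded variable $F$, the function $\psi(\lambda)=\log\mathbb Ee^{\lambda F}$ satisfies

$$
\frac{\mathrm{Ent}\,e^{\lambda F}}{\mathbb Ee^{\lambda F}}=\lambda\psi'(\lambda)-\psi(\lambda)=\int_0^\lambda u\,\psi''(u)\,du, \tag{S4}
$$

and $\psi''(u)$ is the variance of $F$ under a reweighted distribution. On each class, the ratio in (S4) is thus at most $\lambda^2/8$. By (3),

$$
\mathrm{Ent}\,e^{\lambda F}\le\frac{\lambda^2}{8}\sum_C\mathbb E\big[\mathbf 1\{C\in G\}e^{\lambda F}\big]=\frac{(n-1)\lambda^2}{4}\,\mathbb Ee^{\lambda F}.
$$

We finish by Herbst's argument [13]. The last bound says that $(\psi/\lambda)'\le(n-1)/4$, so $\psi(\lambda)\le\lambda\,\mathbb EF+(n-1)\lambda^2/4$ for $\lambda>0$. Markov's inequality with $\lambda=2r/(n-1)$ gives the tail bound.

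(c) Let $F$ be the SPR distance to $\mathcal A$, truncated at $d$, and let $\alpha=\mathbb EF\in[0,d]$. Applying (b) to $-F$ and to $F$ gives $\mu(\mathcal A)\le e^{-\alpha^2/(n-1)}$ and $\mu(\mathcal B)\le e^{-(d-\alpha)^2/(n-1)}$. Finally, $\alpha^2+(d-\alpha)^2\ge d^2/2$. ∎

### D.3 An example with common inheritance

Take three groups $U,V,W$ of $j$ taxa each. Two infinite edges lead to the root, one above $U$ and one above $W$. All other edges have length 0. One hybrid node sends all the lineages of $V$ together into one of the two infinite edges, each with probability $\frac12$.

Let $F$ be the parsimony score of membership in $U$. On a class $[T]_C$, it equals the sum of the scores of $T|_C$ and $T|_{X\setminus C}$, or exceeds that sum by 1. So $F$ satisfies the hypothesis of Result 5(b).

If $V$ joins $W$, then $F=1$. If $V$ joins $U$, then $F$ is at least the number of cherries with one taxon in $U$ and one in $V$. A coalescent tree on $2j\ge4$ taxa has $2j/3$ cherries on average [20], and by exchangeability a fraction $j/(2j-1)$ of this mean comes from such pairs. The conditional mean of $F$ is thus at least $j/3$. For $j\ge60$ we get

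$$
\mathrm{Var}\,F\ge\tfrac14\big(j/3-1\big)^2>\tfrac12(3j-1),
$$

so this is not a network distribution.

## E. Hybridization number

We prove Result 6 in a copying model. Fix the tree $T$.

A *conflict* is a set $K$ of three taxa with $G|_K\ne T|_K$. Its *date* $t(K)$ is the step at which its first two members merge. Two conflicts $K,K'$ are *separate* if

$$
\tau(x,x')>\min\big(t(K),t(K')\big)\qquad\text{for all }x\in K,\ x'\in K'.
$$

Separate conflicts are disjoint and have different dates. Let $f=f(\tau)$ be the largest number of pairwise separate conflicts. A rooted binary tree is determined by its triples, so $f=0$ if and only if $G=T$.

### E.1 Conflicts bound the hybridization number

**Lemma 2.** $h(G,T)\le3f$.

*Proof.* We make three cuts per conflict, as in approximation algorithms for agreement forests (e.g. [21]), but in the order given by the dates.

Follow the steps of the model while keeping a set $R$ of retained taxa, initially $X$. We maintain the following condition: the retained part of each block, if nonempty, is a clade of $T|_R$ on which $G$ and $T$ agree. It is automatically a clade of $G|_R$.

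Suppose that two blocks with nonempty retained parts $A$ and $A'$ merge. If $A\cup A'$ is a clade of $T|_R$, the condition still holds. Otherwise, some $c\in R\setminus(A\cup A')$ descends from the most recent common ancestor of $A\cup A'$ in $T$. Pick $a\in A$ and $b\in A'$. Then $G$ displays $ab|c$ and $T$ does not, so $\{a,b,c\}$ is a conflict dated at the current step. Record it, and remove from $R$ the sets $A$, $A'$ and the retained part of the block of $c$. The condition is preserved. By three uses of (1), $h(G|_R,T|_R)$ drops by at most 3.

The taxa that remain in $R$ have not merged with $a$, $b$ or $c$ by this step. The recorded conflicts are therefore pairwise separate, and there are at most $f$ of them. At the end there is a single block, so $G|_R=T|_R$. ∎

### E.2 Few clades can affect the number of conflicts

For a clade $C\in G$, let $\beta(C)=\max_{x,y\in C}\tau(x,y)$ be the step at which it forms. A conflict $K$ *uses* $C$ if it meets $C$ and $t(K)>\beta(C)$. Let $f_C$ be the largest number of pairwise separate conflicts that do not use $C$.

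**Lemma 3.** *For $C\in G$, the number $f_C$ is determined by $(\tau|_C,\tau|_{X\setminus C})$, and $f-f_C\in\{0,1\}$. Moreover,*

$$
\sum_{C\in G}(f-f_C)\le5f.
$$

*Proof.* For $x\in C$ and $y\notin C$ we have $\tau(x,y)>\beta(C)$. The two restrictions thus determine $\min(\tau,\beta(C)+1)$ on all pairs. This identifies the conflicts dated at most $\beta(C)$, and decides whether such a conflict is separate from any other given conflict. The remaining conflicts that do not use $C$ lie in $X\setminus C$, where $\tau$ is known. So $f_C$ is determined.

Two conflicts that both use $C$ are not separate. A family of separate conflicts has therefore at most one member that uses $C$, which gives $f-f_C\in\{0,1\}$.

For the last claim, assume that $f\ge1$. Among families of $f$ pairwise separate conflicts, choose one, $\mathcal K$, with the smallest sum of dates. Let $Y$ be its set of $3f$ taxa. Suppose that $f_C<f$. Then exactly one member $K=\{x,y,z\}$ of $\mathcal K$ uses $C$, with $x\in C$ say. Let $t=t(K)$, let $C'$ be the sister clade of $C$, and let $d$ be the step at which $C$ and $C'$ merge.

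*Case 1: $d\ge t$.* Then $C$ is the block of $x$ just before step $t$. It is determined by $x\in Y$, so at most $3f$ clades fall in this case.

In the other two cases $d<t$, so $y$ and $z$ lie outside $C\cup C'$.

*Case 2: $d<t$ and $C'$ meets $Y$.* The merger at step $d$ is one of the $3f-1$ internal nodes of $G|_Y$. It is not one of the $f$ nodes that date the members of $\mathcal K$, because a conflict dated $d$ has a taxon $x'$ with $\tau(x,x')\le d$, and so is not separate from $K$. Also, $C'$ cannot fall in Case 2. If it did, it would meet a member $K'\ne K$ of $\mathcal K$ dated after $d$, and again $K'$ would not be separate from $K$. So at most $2f-1$ clades fall in this case.

*Case 3: $d<t$ and $C'$ does not meet $Y$.* We show that this is impossible. Pick $x'\in C'$. Then $\tau(x',w)\ge\tau(x,w)$ for all $w\in Y$. Hence any conflict within $K\cup\{x'\}$ that is dated at most $t$ is separate from all other members of $\mathcal K$.

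In each of the triples $\{x,x',y\}$ and $\{x,x',z\}$, the first merger occurs at step $d<t$. By the minimality of $\mathcal K$, neither triple is a conflict. So $x$ and $x'$ form a cherry in the restrictions of both $G$ and $T$ to $K\cup\{x'\}$. It follows that $\{x',y,z\}$ is a conflict, with date $t$, and it does not meet $C$. Putting it in place of $K$ shows that $f_C=f$, a contradiction. ∎

### E.3 Proof of Result 6

Lemma 3 is an analogue of the self-bounding property in [13], and we use the same method to exploit it. Let $\phi(u)=e^u-1-u$, $\psi(\lambda)=\log\mathbb Ee^{\lambda f}$ and $p=\mu(T)=\mathbb P(f=0)$.

Apply Lemma 1 with $\Phi(u)=u\log u$, $F=e^{\lambda f}$ and $F_C=e^{\lambda f_C}$. Set $F_C=1$ on pairs of restrictions that never occur with $C$ as a clade. For $C\in G$ we have $\Psi(F,F_C)=(f-f_C)\,\phi(-\lambda)\,e^{\lambda f}$. Lemma 3 and (S4) give

$$
\lambda\psi'(\lambda)-\psi(\lambda)\le5\,\phi(-\lambda)\,\psi'(\lambda)\qquad\text{for all real }\lambda. \tag{S5}
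$$

Note that $\psi'\ge0$, since $f\ge0$.

**Negative $\lambda$.** For $s>0$, put $\chi(s)=-\psi(-s)$. Then $\chi'\ge0$, and (S5) reads $\chi\le(s+5\phi(s))\,\chi'$. Let $\rho(s)=4+1/(1-e^{-s})$. This function is decreasing, and

$$
-\frac{\rho(s)}{\rho'(s)}=s+5\phi(s)+4\phi(-s)\ \ge\ s+5\phi(s).
$$

Hence $(\chi\rho)'\ge0$. The product $\chi\rho$ tends to $\mathbb Ef$ as $s\to0$, and to $5\log(1/p)$ as $s\to\infty$. Therefore

$$
\mathbb Ef\le5\log(1/p). \tag{S6}
$$

**Positive $\lambda$.** Here $\phi(-\lambda)\le\lambda^2/2$, so (S5) shows that $\psi(\lambda)\left(\frac1\lambda-\frac52\right)$ is nonincreasing. Its limit at 0 is $\mathbb Ef$. Taking $\lambda=2/15$ gives $5\,\psi(2/15)\le\mathbb Ef$. With (S6),

$$
\mathbb Ee^{2f/15}\le1/p. \tag{S7}
$$

By Lemma 2, (S6) and (S7) imply (4). These inequalities involve only $\mu$ and are preserved under limits, so they hold for all network distributions.

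Keeping only the term $G=T'$ in the second inequality of (4) gives the upper bound in (5). For the lower bound, take a network with $h$ hybrid nodes that displays $T$ and $T'$. Give it infinite branch lengths and inheritance probabilities $\frac12$. Each displayed tree then has probability at least $2^{-h}$. ∎

### E.4 The lower bound in (5) can be exceeded

Let $T=((((c,a),b),d),e)$ and $T'=(((c,d),e),(a,b))$. These trees have no common cherry, and deleting a single taxon never makes them equal. So they are not one SPR move apart, and $h\ge2$. Deleting $a$ and $b$ makes them equal, so $h=2$ by (1).

Add to the species tree $T$ an unsampled population, which $a$ and $b$ each enter with probability $\frac35$. From there, a lineage joins $T$ above its root with probability $\frac35$, and otherwise joins the edge above $(c,a)$. Let all branch lengths be infinite. Of these three independent choices of probability $\frac35$, making at most one gives $T$, and making all three gives $T'$. Hence

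$$
\mu(T)\,\mu(T')\ge0.352\times0.216>4^{-2}.
$$
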